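# Global distance coordinates on Riemannian manifolds: 2d+1 landmarks, and in general no fewer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of identifying every point of a $d$-dimensional Riemannian manifold from its geodesic distances to finitely many landmarks. The least number of landmarks that accomplishes this is the metric dimension of the manifold. We show that for every $d\ge2$ its largest possible value is exactly $2d+1$. On any complete smooth manifold, almost every choice of $2d+1$ landmarks gives a one-to-one map that is bi-Lipschitz on compact sets, with no assumption on curvature, injectivity radius or analyticity. Conversely, every closed manifold of dimension $d\ge3$, including the sphere, carries a smooth metric for which **every** choice of $2d$ landmarks fails, and so do some closed surfaces. Thus Whitney's embedding dimension $2d$ cannot in general be reached by distance functions. The same ideas give the exact number of landmarks needed when some distances are corrupted, or when only their differences are known.

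## 1 Introduction

Describing a point by its distances to a few reference points is a basic device in navigation, sensor networks, seismology and data analysis. Its mathematical formulation is as follows. Points $p_1,\dots,p_N$ of a metric space $(\mathbb X,\rho)$, called *landmarks*, are said to *resolve* $\mathbb X$ if the map
$$\Phi(x)=(\rho(x,p_1),\dots,\rho(x,p_N))\tag{1.1}$$
is one-to-one. The least such $N$ is the *metric dimension* of $\mathbb X$. The notion goes back to Blumenthal [4] and has been studied extensively for graphs [12]. For Euclidean, spherical and hyperbolic spaces of dimension $d$ it equals $d+1$ [3, 14].

On a general manifold, the local question is well understood. Jones, Maggioni and Schul [16] constructed charts from $d$ heat kernels. Chui and Mhaskar [8] observed that spectral computations are unnecessary: on a submanifold of Euclidean space, the squared distances to $d$ suitable points of the manifold already form a bi-Lipschitz chart. They used such charts for function approximation and for the pre-image problem. Their observation is the starting point of this paper. We ask how many landmarks turn geodesic distances into a single coordinate system for the whole manifold.

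The global results for general smooth metrics use many landmarks. Katz and Katz [17], and Ambrosio and Katz [1], showed that a sufficiently fine net in a closed manifold gives a nearly isometric embedding. In inverse problems one uses all the points of an open set [13, 15, 18], or a fine net in such a set for approximate recovery [10]. The size of the nets depends on the geometry. To our knowledge, no bound on the metric dimension in terms of $d$ alone was available for smooth metrics.

Whitney's theorem [20] suggests the number $2d+1$. Counts of this kind are known for analytic, semialgebraic and subanalytic families of functions [2, 6, 19], but the distance functions of a smooth metric belong to none of these classes. Whitney also proved that every $d$-manifold embeds in $\mathbb R^{2d}$ [21]. Hence no topological obstruction to embedding can show that $2d+1$ landmarks are ever needed.

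The purpose of this paper is to determine the exact number. The main points are the following.

- Almost every choice of $2d+1$ landmarks resolves a complete manifold, and does so stably.
- Every closed manifold of dimension $d\ge3$ has a smooth metric of metric dimension exactly $2d+1$. There are closed surfaces of metric dimension $5$. This is the harder half of the paper, since the landmarks are chosen after the metric and may cluster at arbitrarily small scales.
- If $s$ distances may be corrupted, the exact number is $2d+1+2s$. If only differences of distances are known, it is $2d+2$.

In Section 2 we explain the ideas, prove the upper bound (Section 2.2), and prove its optimality (Sections 2.3–2.5). Section 3 treats the two extensions.

## 2 Main ideas and results

Throughout, $d\ge2$. Riemannian manifolds are $C^\infty$, connected, complete and without boundary, and $\rho$ is the geodesic distance. The unit tangent bundle of $\mathbb X$ is $S\mathbb X$. We use the standard facts on Jacobi fields and cut points in [9, Chapters 5 and 13].

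### 2.1 Outline of the main idea

1. The landmarks that fail to separate two given points lie on countably many hypersurfaces, which depend smoothly on the two points even in the presence of the cut locus. Counting parameters gives the upper bound.
2. For the lower bound, we build a compact piece of manifold with two chambers. They are entered through $2d+1$ gates in a row, which lead to the two chambers alternately. Moving one point in each chamber adjusts $2d$ delays. We adjust them so that gates $i-1$ and $i$ are tied for the $i$-th landmark, and show that these two gates are its best routes. The two points then have the same distances to all $2d$ landmarks.
3. Step 2 works when the distance functions, and their differences, are nearly affine near the gates. We insert many small copies of the piece, so that every choice of landmarks leaves some copy in this situation.

Step 2 is inspired by the max-plus form of Radon's theorem [11] and uses the Monge property of a matrix [5]. Approximating singular spaces by manifolds with thin passages is a familiar technique; compare [7].

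### 2.2 Global coordinates

For comparison, we first recall the closest earlier result.

**Theorem 2.1** (cf. [17, Theorem 3.1], [1, Proposition 5.1]). *Let $\mathbb X$ be closed and $\epsilon>0$. There is a finite net in $\mathbb X$ for which the map (1.1) is a $(1+\epsilon)$-bi-Lipschitz embedding with respect to the maximum norm.*

If we do not prescribe the constant, the number of landmarks can be made independent of the geometry.

**Theorem 2.2.** *Let $\mathbb X$ have dimension $d$. For almost every $(p_1,\dots,p_{2d+1})\in\mathbb X^{2d+1}$, the map $\Phi$ is one-to-one, and for every compact $\mathbb K\subset\mathbb X$ there is $c>0$ such that*
$$c\,\rho(x,y)\le\|\Phi(x)-\Phi(y)\|_\infty\le\rho(x,y),\qquad x,y\in\mathbb K.\tag{2.1}$$
*The constant $c$ can be chosen so that (2.1) persists under small perturbations of the landmarks.*

**Remark 2.1.** The landmarks may therefore be taken in any nonempty open set and, if $\mathbb X$ is closed, in any dense set of data points. The constant $c$ depends on the metric and the landmarks, and we do not estimate it.

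The parameter count in the proof follows Whitney [20]. Let $A$ and $Y$ be smooth manifolds. We call $Z\subset A\times Y$ *thin over* $A$ if it is covered by countably many sets
$$\{(a,F(a,w)):(a,w)\in O\},$$
where $O\subset A\times\mathbb R^{\dim Y-1}$ is open and $F:O\to Y$ is smooth. Thinness is preserved by countable unions and by pulling back along a smooth map $A'\to A$. By the implicit function theorem, the zeros of a smooth function at which its derivative in the $Y$ variable is nonzero form a thin set.

**Lemma 2.1.** *Let $Z$ be thin over $A$, and let $n=\dim A$. For almost every $(y_1,\dots,y_K)\in Y^K$, each $a\in A$ satisfies $(a,y_j)\in Z$ for at most $n$ indices $j$.*

*Proof.* By Fubini's theorem, it suffices to take $K=n+1$. The exceptional tuples lie in the ranges of countably many smooth maps
$$(a,w_1,\dots,w_K)\mapsto(F_1(a,w_1),\dots,F_K(a,w_K)).$$
The domains have dimension $n+K(\dim Y-1)=K\dim Y-1$, so the ranges have measure zero. ∎

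Let $\mathcal C$ be the set of $(x,p)\in\mathbb X^2$ such that $p=x$ or $p$ is a cut point of $x$. It is closed, and $\rho$ is smooth on its complement.

**Lemma 2.2.** *The set $\mathcal C$ is thin over $\mathbb X$.*

*Proof.* The diagonal is clearly thin. Consider next the conjugate points. For $(x,\eta)\in S\mathbb X$, let $M(t)$ be the matrix, in a parallel orthonormal frame, of the normal Jacobi fields along $\exp_x(t\eta)$ with $M(0)=0$ and $M'(0)=I$. Put $J(x,\eta,t)=\det M(t)$.

Suppose that $\ker M(t)$ has dimension $k\ge1$. Since $M^TM'$ is symmetric and $\ker M\cap\ker M'=0$, the matrix $M'(t)$ maps this kernel isomorphically onto the orthogonal complement of the range of $M(t)$. Hence $J$ vanishes to order exactly $k$ in $t$. The set
$$\{\partial_t^{k-1}J=0,\ \partial_t^kJ\ne0\}$$
is a countable union of smooth graphs $t=t(x,\eta)$. The maps $\exp_x(t(x,\eta)\eta)$ now show that the conjugate pairs form a thin set.

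Any other pair $(x,p)\in\mathcal C$ is joined by two distinct minimizing geodesics, along neither of which $p$ is conjugate to $x$. They are given by two smooth local inverses $u_1(x,p)$, $u_2(x,p)$ of the exponential map, and countably many pairs of local inverses suffice. The function $|u_1|-|u_2|$ vanishes at $(x,p)$. Its gradient in $p$ is the difference of the two final unit velocities, which is nonzero. ∎

*Proof of Theorem 2.2.* Let $x\ne y$ and $\rho(x,p)=\rho(y,p)$, with $(x,p),(y,p)\notin\mathcal C$. The gradients of $\rho(x,\cdot)$ and $\rho(y,\cdot)$ at $p$ differ, because a distance and its gradient determine the starting point. Together with Lemma 2.2, this shows that
$$Z_1=\{((x,y),p):x\ne y,\ \rho(x,p)=\rho(y,p)\}$$
is thin over a manifold of dimension $2d$. Likewise
$$Z_2=\{((x,v),p):(x,p)\in\mathcal C\text{ or }p\in\exp_x(v^\perp)\}$$
is thin over $S\mathbb X$, which has dimension $2d-1$. By Lemma 2.1, almost every tuple $P$ of $2d+1$ landmarks has two properties: $\Phi_P$ is one-to-one, and for each $(x,v)$ there is $j$ with $((x,v),p_j)\notin Z_2$.

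Fix such a $P$. The upper bound in (2.1) is the triangle inequality. If the remaining assertions fail, there are tuples $P_m\to P$ and points $x_m\ne y_m$ in $\mathbb K$ with
$$\|\Phi_{P_m}(x_m)-\Phi_{P_m}(y_m)\|_\infty=o(\rho(x_m,y_m)).\tag{2.2}$$
Pass to a subsequence along which $x_m$ and $y_m$ converge. By injectivity they have the same limit $x$. We may assume that the direction from $x_m$ to $y_m$ converges to a unit vector $v$. Choose $j$ with $((x,v),p_j)\notin Z_2$. Then $\rho$ is smooth near $(x,p_j)$, and the derivative of $\rho(\cdot,p_j)$ along $v$ is nonzero. This contradicts (2.2). ∎

### 2.3 Optimality

**Theorem 2.3.** *Let $\mathbb X$ be a closed manifold of dimension $d\ge3$. There is a smooth Riemannian metric on $\mathbb X$ such that, for any $p_1,\dots,p_{2d}\in\mathbb X$, there are points $x\ne y$ with*
$$\rho(x,p_i)=\rho(y,p_i),\qquad i=1,\dots,2d.$$
*Its metric dimension is thus $2d+1$. Its distance function can be taken uniformly as close as desired to that of any given Riemannian metric. If $d=2$, there is a metric of metric dimension $5$ on the connected sum of $\mathbb X$ with a suitable number of tori.*

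**Example 2.1.** For $d\ge3$, the round sphere $\mathbb S^d$ has metric dimension $d+1$. Its distance is nevertheless a uniform limit of Riemannian distances of metric dimension $2d+1$.

**Remark 2.2.** Our construction needs handles when $d=2$. We do not determine the largest metric dimension of a metric on $\mathbb S^2$.

The proof of Theorem 2.3 occupies the next two subsections.

### 2.4 Gates and chambers

An *insert* is a Riemannian manifold $G$ obtained from $\mathbb R^d$ by replacing the closed unit ball with a compact piece, the *core*, whose metric is Euclidean near the unit sphere. A copy of the core, scaled by $\lambda$, can replace a ball of radius $\lambda$ in a Euclidean region of any Riemannian manifold. We write $\Sigma=\{w\in\mathbb R^d:|w|=2\}$.

We first fix some data depending only on $d$. Let $N=2d$. Choose a set $\mathcal E$ of $(d-1)N^2+1$ unit vectors, any $d$ of which are linearly independent. There is $\kappa>0$ such that each $\omega\in\mathbb R^d$ satisfies $|\langle\omega,e\rangle|<\kappa|\omega|$ for at most $d-1$ vectors $e\in\mathcal E$. Hence, given at most $N^2$ vectors $\omega$, some $e\in\mathcal E$ satisfies
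$$|\langle\omega,e\rangle|\ge\kappa|\omega|\quad\text{for all of them.}\tag{2.3}$$

For a small $\sigma\le1/2$, choose pairwise disjoint segments $I_e$, $e\in\mathcal E$, in the open unit ball, with direction $e$ and length $N\sigma$. The *gates* of $I_e$ are its equally spaced points
$$g_{e,j}=g_{e,0}+j\sigma e,\qquad j=0,\dots,N.$$
Put
$$\delta=\min\{10^{-3},(\kappa\sigma/20)^2\}.\tag{2.4}$$

Let $u_1,u_3,\dots,u_{N-1}$ be an orthonormal basis of $\mathbb R^d$. Let $u_0,u_2,\dots,u_N$ be the vertices of a regular simplex inscribed in the unit sphere. For $x,y\in\mathbb R^d$, write $x_j=x$ for odd $j$ and $x_j=y$ for even $j$, and define
$$L(x,y)=\big(\langle x_{i-1},u_{i-1}\rangle-\langle x_i,u_i\rangle\big)_{i=1}^N.\tag{2.5}$$
If $L(x,y)=0$, all the numbers $\langle x_j,u_j\rangle$ are equal. Summing over even $j$ shows that they vanish, so $x=y=0$. Thus $L$ is invertible. Let $Q=L^{-1}([-1,1]^N)$, and choose $r$ with $|x|,|y|\le r$ on $Q$.

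**Lemma 2.3.** *There are an insert $G$, a number $R$, and pairwise disjoint copies $H_{e,\alpha}$ of the ball $\{|x|\le r\}$ in the core, for $e\in\mathcal E$ and $\alpha\in\{0,1\}$, such that*
$$\rho_G(w,x)=R+\min_{j\equiv\alpha\ (\mathrm{mod}\ 2)}\big(|w-g_{e,j}|-\langle x,u_j\rangle\big)+\epsilon(w,x),\qquad|\epsilon(w,x)|\le\delta,\tag{2.6}$$
*for $w\in\Sigma$ and $x\in H_{e,\alpha}$. As a smooth manifold, $G$ is $\mathbb R^d$ if $d\ge3$, and a plane with handles if $d=2$.*

*Proof.* Choose $R>r$ so large that $|x-Ru_j|$ is within $\delta/3$ of $R-\langle x,u_j\rangle$ for $|x|\le r$, and $R|u_j-u_k|\ge3$ for distinct $j,k$ of equal parity. Let $\tau>0$ be small.

If $d\ge3$, let $T$ be the open $\tau$-neighborhood of the segments. In its component containing $I_e$, choose two disjoint smooth closed balls, one for each parity. If $d=2$, remove the $\tau$-discs about the gates. For each $e$ and each parity, glue one sphere with holes, orientably, to the corresponding circles, and choose a closed disc in it. In this case let $T$ be the union of the added open pieces.

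In both cases, call the chosen balls *chambers* and identify each with $\{|x|\le R\}$. Let $H_{e,\alpha}$ be the concentric balls of radius $r$. For each $e$ and $j$, take a smooth arc from a point of $\partial T$ at distance $\tau$ from $g_{e,j}$ to the point $Ru_j$ of the corresponding chamber. The interiors of the arcs are to lie in $T$, outside the chambers. The arcs can be chosen pairwise disjoint: by general position if $d\ge3$, and because they form a star in each sphere with holes if $d=2$.

Choose a smooth metric $\mathfrak g$ that is Euclidean outside $T$ and on the chambers, and gives each arc length at most $\tau$. Let $Z$ be the union of the complement of $T$, the chambers and the arcs. Let $\rho_Z$ be the infimum of $\mathfrak g$-lengths of paths in $Z$. We claim that, uniformly for $w\in\Sigma$ and $x\in H_{e,\alpha}$,
$$\rho_Z(w,x)=\min_{j\equiv\alpha}\big(|w-g_{e,j}|+|Ru_j-x|\big)+O(\tau).\tag{2.7}$$

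For the upper bound, a straight segment can be diverted along $\partial T$ at a cost $O(\tau)$. Indeed, the obstacles are discs of radius $\tau$ if $d=2$, and tubes of radius $\tau$ whose cross sections have connected boundary if $d\ge3$.

For the lower bound, consider the last point of a path that lies outside $T$. It is the outer end of an arc with index $j\equiv\alpha$, and the rest of the path has length at least $|Ru_j-x|$. Each earlier excursion into $T$ either returns to its starting point or has length at least $3$. So the earlier part has length at least $|w-g_{e,j}|-\tau$. This proves (2.7). Fix $\tau$ so that the error in it is at most $\delta/3$.

Finally, let $\psi\ge0$ be smooth with zero set $Z$, and consider the metrics $(1+\Lambda\psi)\mathfrak g$. Their distances between points of $Z$ are at most $\rho_Z$. As $\Lambda\to\infty$, minimizing paths subconverge by the Arzelà–Ascoli theorem. The limit lies in $Z$, since otherwise the lengths would be unbounded. By lower semicontinuity of length, the distances converge to $\rho_Z$. The convergence is uniform on $\Sigma\times H_{e,\alpha}$, where they are uniformly Lipschitz. A large $\Lambda$ gives (2.6). ∎

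Let $f_1,\dots,f_N$ be $C^1$ functions with unit gradients on $\{|z|\le2\}$, and put $\xi_i=\nabla f_i(0)$. We call them *$\delta$-planar* if, on this ball and for all $i,i'$,
$$|\nabla f_i-\xi_i|\le\delta,\qquad|\nabla(f_i-f_{i'})-(\xi_i-\xi_{i'})|\le\delta|\xi_i-\xi_{i'}|.\tag{2.8}$$
No lower bound on $|\xi_i-\xi_{i'}|$ is imposed. This is what allows the landmarks to cluster.

**Lemma 2.4.** *Let a Riemannian manifold $(\mathbb X',\rho')$ contain the Euclidean ball $\{|z|\le6\}$. Let $p_1,\dots,p_N$ lie outside this ball, and suppose that the functions $f_i=\rho'(p_i,\cdot)$ are $\delta$-planar. Let $(\mathbb X,\rho)$ be obtained by replacing the unit ball with the core in Lemma 2.3. Then $p_1,\dots,p_N$ do not resolve $\mathbb X$.*

*Proof.* By (2.3), we may choose $e\in\mathcal E$ and renumber the landmarks so that
$$\langle\xi_{i+1}-\xi_i,e\rangle\le-\kappa|\xi_{i+1}-\xi_i|,\qquad 1\le i<N.\tag{2.9}$$
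We drop $e$ from the notation. For $j\equiv\alpha$ and $x\in H_\alpha$, define the continuous functions
$$D_{ij}(x)=\min_{w\in\Sigma}\big\{f_i(w)+|w-g_j|+R-\langle x,u_j\rangle+\epsilon(w,x)\big\}.\tag{2.10}$$

*Step 1: the minimizers.* Write $w=g_j+t\nu$ with $|\nu|=1$ and $1\le t\le3$. By (2.6) and (2.8), the expression in braces is within $3\delta$ of
$$f_i(0)+\langle\xi_i,g_j\rangle+R-\langle x,u_j\rangle+\tfrac t2|\nu+\xi_i|^2.$$
The last term vanishes at a point of $\Sigma$. Therefore
$$\big|D_{ij}(x)-f_i(0)-\langle\xi_i,g_j\rangle-R+\langle x,u_j\rangle\big|\le3\delta.\tag{2.11}$$
Moreover, every minimizer satisfies $t|\nu+\xi_i|^2\le12\delta$, and hence
$$|w-g_j+t\xi_i|=t|\nu+\xi_i|\le6\sqrt\delta.\tag{2.12}$$

*Step 2: the distance to a chamber.* We claim that
$$\rho(p_i,x)=\min_{j\equiv\alpha}D_{ij}(x),\qquad x\in H_\alpha.\tag{2.13}$$
An excursion from $\Sigma$ to $\{|z|=6\}$ and back has length at least $8$, whereas any two points of $\Sigma$ are joined in $\Sigma$ by a path of length at most $2\pi$. Hence $\rho(w,x)=\rho_G(w,x)$ for $w\in\Sigma$. By (2.6), the right side of (2.13) is therefore
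$$\min_{w\in\Sigma}\{f_i(w)+\rho(w,x)\}.$$
Splitting a path at its first point on $\Sigma$ gives the inequality $\ge$ in (2.13).

Conversely, let $j$ and $w$ attain the minimum. Since $|g_j|<1$ and $|w|=2$, we have $\langle w,\nu\rangle\ge\sqrt3$. By (2.12),
$$f_i(w)\le f_i(0)-\sqrt3+12\sqrt\delta+2\delta<f_i(0)-1.$$
But $f_i\ge f_i(0)-1$ on the unit ball. So a minimizing geodesic of $\mathbb X'$ from $p_i$ to $w$ misses that ball and is a path in $\mathbb X$. Thus $\rho(p_i,w)\le f_i(w)$, and (2.13) follows.

*Step 3: a relative estimate.* Fix $i<N$, and put $h=f_{i+1}-f_i$ and $\omega=\xi_{i+1}-\xi_i$. We claim that
$$\big|D_{i+1,j}(x)-D_{ij}(x)-h(0)-\langle\omega,g_j\rangle\big|\le10\sqrt\delta\,|\omega|.\tag{2.14}$$
If $|\omega|\ge\sqrt\delta$, this follows from (2.11). Otherwise, let $w$ and $w'$ be minimizers for $D_{ij}(x)$ and $D_{i+1,j}(x)$. Testing each minimum at the other minimizer gives
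$$h(w')\le D_{i+1,j}(x)-D_{ij}(x)\le h(w).$$
By (2.8), $|h(w)-h(0)-\langle\omega,w\rangle|\le2\delta|\omega|$. Since $\xi_i$ and $\xi_{i+1}$ are unit vectors,
$$|\langle\omega,\xi_i\rangle|=|\langle\omega,\xi_{i+1}\rangle|=|\omega|^2/2.$$
So (2.12) yields $|\langle\omega,w-g_j\rangle|\le\frac32|\omega|^2+6\sqrt\delta\,|\omega|$. The same bounds hold for $w'$, and (2.14) follows.

*Step 4: the two points.* For $(x,y)\in Q$, regard $x$ as a point of $H_1$ and $y$ as a point of $H_0$. Put
$$\Delta_{ij}=D_{ij}(x_j)-D_{i,j-1}(x_{j-1}),\qquad1\le i,j\le N.$$
By (2.14), (2.9) and (2.4), with $\omega$ as in Step 3,
$$\Delta_{i+1,j}-\Delta_{ij}\le\sigma\langle\omega,e\rangle+20\sqrt\delta\,|\omega|\le0.\tag{2.15}$$

Let $\Psi(x,y)=(\Delta_{ii})_{i=1}^N$. By (2.11), $\|\Psi-L\|_\infty\le\sigma+6\delta\le1$. Hence $L^{-1}\circ(L-\Psi)$ maps $Q$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(x,y)=0$.

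At this point, (2.15) gives $\Delta_{ij}\le0$ for $j\le i$ and $\Delta_{ij}\ge0$ for $j\ge i$. Thus $j\mapsto D_{ij}(x_j)$ attains its minimum at both $j=i-1$ and $j=i$. One of these indices is odd and the other is even, so (2.13) gives $\rho(p_i,x)=\rho(p_i,y)$ for every $i$. The two points lie in different chambers. ∎

### 2.5 Placing the inserts

Landmarks may lie inside the inserts themselves. We therefore need to describe distance functions on an insert $G$ far from its core.

If the geodesic with initial data $(q,\eta)\in SG$ eventually stays outside the core, then for large $t$ it has the form
$$t\mapsto a(q,\eta)+t\,\theta(q,\eta),\qquad|\theta(q,\eta)|=1.$$
Such data form an open set, on which $a$ and $\theta$ are smooth. This set contains the data of every *ray*, that is, of every geodesic minimizing on $[0,\infty)$. We call $\theta(q,\eta)$ the *direction* of the geodesic, and write $a^\perp$ for the component of $a$ orthogonal to it.

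A unit vector $\theta_0$ is *regular for* $q\in G$ if exactly one ray from $q$ has direction $\theta_0$, and its initial velocity is a regular point of $\theta(q,\cdot)$. Let $\overline G$ be the compactification of $G$ by the sphere of directions. For a point $v$ of that sphere, we call $\theta_0$ regular if $\theta_0\ne-v$.

**Lemma 2.5.** (a) *The non-regular pairs form a closed subset of $\overline G\times\mathbb S^{d-1}$. For each $q\in\overline G$, almost every direction is regular.*

(b) *Let $z_0\in\mathbb R^d\setminus\{0\}$, and let $z_0/|z_0|$ be regular for $q_0\in G$. There is a smooth map $b$ near $(q_0,z_0,0)$ such that, for $\lambda>0$, the function $z\mapsto\lambda\rho_G(q,z/\lambda)$ is smooth with gradient*
$$z/|z|+\lambda\,b(q,z,\lambda).\tag{2.16}$$
*Moreover, $b(q,z,0)=-a^\perp/|z|$, where $a^\perp$ belongs to the ray from $q$ with direction $z/|z|$.*

*Proof.* Consider a sequence of rays, or of minimizing geodesics with lengths tending to infinity, whose initial data converge. The limit is a ray, and the values of $a$ and $\theta$ converge. Applied to minimizing geodesics from $q$ to $m\theta_0$, $m\to\infty$, this shows that some ray from $q$ has direction $\theta_0$.

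(a) If $(q,\theta_0)$ is regular and $q\in G$, the same observation shows that all rays belonging to nearby pairs have initial data near those of the unique ray. By the inverse function theorem, the nearby pairs are regular.

Outside the core, $\rho_G$ differs from the Euclidean distance by a bounded amount. So a ray from a distant point $q$ with direction $\theta_0$ can meet the core only if $|q|+\langle q,\theta_0\rangle$ is at most a fixed constant. Near a regular pair at infinity, the only ray is therefore a half-line missing the core, and near its velocity $\theta(q,\cdot)$ is the identity. This proves closedness.

Fix $q\in G$. The critical values of $\theta(q,\cdot)$ have measure zero by Sard's theorem. Choose $t_0$ so large that $W=\{y:\rho_G(q,y)=t_0\}$ lies outside the core, and every ray $\gamma$ from $q$, with direction $\theta_0$ say, is straight after time $t_0$ and satisfies $\langle\gamma(t_0),\theta_0\rangle>1$.

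Then $\gamma(t_0)$ maximizes $\langle\cdot,\theta_0\rangle$ on $W$. Indeed, if $y\in W$ gave a larger value, the segment from $y$ to $\gamma(t)$ would miss the core and be shorter than $t-t_0$ for large $t$. For almost every $\theta_0$, the support function of $W$ is differentiable at $\theta_0$, so the maximizer is unique. Since $\gamma(t_0)$ and $\theta_0$ determine $\gamma$, the ray is unique too. For $q$ at infinity, the assertion is immediate.

(b) Consider the equation
$$\lambda\,a(q,\eta)+\ell\,\theta(q,\eta)=z.$$
At $(q,z,\lambda)=(q_0,z_0,0)$, the ray and $\ell=|z_0|$ solve it, and the derivative in $(\eta,\ell)$ is invertible. So it has a unique nearby solution $(\eta,\ell)$, which is smooth in $(q,z,\lambda)$. By the opening observation, for small $\lambda>0$ every minimizing geodesic from $q$ to $z/\lambda$ is given by this solution. Hence $\lambda\rho_G(q,z/\lambda)=\ell$. Its gradient in $z$ is the final velocity
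$$\theta=\frac{z-\lambda a}{|z-\lambda a|}.$$
Taylor's formula in $\lambda$ gives (2.16) and the value of $b(q,z,0)$. ∎

Now let $(\mathbb X_0,\rho_0)$ be a closed manifold containing a Euclidean ball, and let $\Omega$ be the concentric ball of one quarter the radius. Given distinct *sites* $z_1,\dots,z_K\in\Omega$ and a small $\lambda>0$, let $\mathbb X_\lambda$ be obtained by inserting the core of $G$, scaled by $\lambda$, at every site. Let $\mathbb X_\lambda^k$ be obtained by doing so at every site except $z_k$.

**Lemma 2.6.** *For any insert $G$, integer $N\ge1$ and $\delta>0$, the sites can be chosen so that the following holds for all sufficiently small $\lambda$. For any $N$ distinct landmarks in $\mathbb X_\lambda$, there is $k$ such that the landmarks lie outside the sphere of radius $6\lambda$ about $z_k$, and their distance functions in $\mathbb X_\lambda^k$ are $\delta$-planar after rescaling by $1/\lambda$ about $z_k$.*

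*Proof. Step 1: the sites.* Let $z_1,z_2,\dots$ be independent and uniformly distributed in $\Omega$. Almost surely, no three are collinear, so no minimizing geodesic of $\mathbb X_0$ contains three of them. Call $z_k$ *hidden from* $p$ if some minimizing geodesic from $p$ to $z_k$ has a site in its interior. We claim that, almost surely, the following hold for all large $K$.

1. Each $p\in\mathbb X_0$ satisfies $(p,z_k)\in\mathcal C$ for at most $d$ sites.
2. At most $d$ sites are hidden from any $p\in\mathbb X_0$.
3. For each $z\in\overline\Omega$ and $q\in\overline G$, at most $K/(2N)$ sites lie in
$$B(z,q)=\{z\}\cup\{z+t\theta_0\in\overline\Omega:\ t>0,\ \theta_0\text{ is not regular for }q\}.$$

Property 1 follows from Lemmas 2.1 and 2.2.

For property 2, pair each hidden site with a site that hides it. These pairs are disjoint. Indeed, a proper initial part of a minimizing geodesic is the unique minimizer between its ends, so overlapping pairs would put three sites on one minimizing geodesic. The pairs $(\exp_p t\eta,\exp_p t'\eta)$ depend on $d+1\le2d-1$ parameters besides $p$, so they form a thin set over $\mathbb X_0$. Lemma 2.1, with $Y=\mathbb X_0^2$, applies to every choice of $d+1$ disjoint pairs of sites and gives property 2.

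For property 3, Lemma 2.5(a) shows that the sets $B(z,q)$ have measure zero and are the sections of a compact set. Almost surely, the empirical measures $\mu_K$ of the sites converge weakly to the uniform measure. Suppose that $\mu_K(B(z_K',q_K))>1/(2N)$ along a subsequence. We may assume that $(z_K',q_K)\to(z,q)$. These sets then lie eventually in any given closed neighborhood of $B(z,q)$. Such a neighborhood can have arbitrarily small measure, which contradicts weak convergence.

Fix sites with these properties and with $K/2>2dN+N^2$.

*Step 2: limits of landmarks.* Suppose that the conclusion fails for a sequence $\lambda_m\to0$ and corresponding tuples of landmarks. After passing to a subsequence, each landmark $p_m$ is of one of two types.

- *Inner:* $p_m$ stays within $O(\lambda_m)$ of the core at a fixed site $z_l$. Rescaling identifies it with a point $q_m\in G$, and $q_m\to q\in G$. We put $\bar p_m=p=z_l$.
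- *Outer:* the distance from $p_m$ to the cores, divided by $\lambda_m$, tends to infinity. Then $\bar p_m:=p_m$ belongs to $\mathbb X_0$ and converges to a point $p$. If $p$ is a site $z_l$, we arrange that $(p_m-z_l)/|p_m-z_l|$ converges to a point $q$ at infinity of $\overline G$.

For two inner landmarks with the same site and the same $q$, we arrange that the direction between $q_m$ and $q_m'$ converges to a unit vector $v\in T_qG$. For two landmarks with the same $p$ that are not both inner, we do the same with $\bar p_m$ and $\bar p_m'$, obtaining a unit vector $v\in T_p\mathbb X_0$.

For each landmark, discard the sites $z_k$ with $(p,z_k)\in\mathcal C$, the sites hidden from $p$, and, if $p$ is a site, the sites in $B(p,q)$. More than $N^2$ sites remain.

*Step 3: the distance functions.* Let $z_k$ be a remaining site. It differs from all the limit points $p$. Let $f_m$ be the distance from $p_m$ in $\mathbb X_{\lambda_m}^k$. We claim that for large $m$, on a fixed neighborhood of $z_k$,
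$$f_m(z)=\begin{cases}\rho_0(p_m,z)&\text{for an outer landmark,}\\ \lambda_m\rho_G\big(q_m,(z-z_l)/\lambda_m\big)&\text{for an inner landmark.}\end{cases}\tag{2.17}$$

The cores have diameter $O(\lambda_m)$, and inserting them changes distances by $O(\lambda_m)$. Since $z_k$ is not hidden from $p$, passing through a site other than $p$ and $z_k$ costs a fixed positive extra length. So minimizing paths to $z$ avoid the balls of radius $\lambda_m$ at those sites, whether or not cores are inserted there. This proves (2.17) when $p$ is not a site. It also proves (2.17) for inner landmarks, whose minimizing paths are too short to leave the Euclidean region.

For an outer landmark with $p=z_l$, passing through the core at $z_l$ costs an extra length of at least
$$|p_m-z_l|\left(1+\Big\langle q,\frac{z-z_l}{|z-z_l|}\Big\rangle-o(1)\right)-O(\lambda_m).$$
This is positive for large $m$, because $z_k\notin B(z_l,q)$ and $|p_m-z_l|/\lambda_m\to\infty$. Thus (2.17) holds in this case too.

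Put $\zeta(p,z)=\nabla_z\rho_0(p,z)$, which is smooth near $(p,z_k)$. By (2.17) and (2.16), $\nabla f_m=\zeta(\bar p_m,\cdot)$ for an outer landmark, and $\nabla f_m=\zeta(\bar p_m,\cdot)+O(\lambda_m)$ for an inner one. In particular, $\nabla f_m$ converges uniformly to a continuous field. This gives the first condition in (2.8) on the ball of radius $2\lambda_m$ about $z_k$, for large $m$.

*Step 4: the differences.* Consider two landmarks, the second marked by primes. We find numbers $s_m>0$ such that
$$(\nabla f_m-\nabla f_m')/s_m\longrightarrow\omega\quad\text{uniformly near }z_k,\tag{2.18}$$
where $\omega$ is continuous. We also determine when $\omega(z_k)=0$. There are four cases.

(i) *$p\ne p'$.* Take $s_m=1$, so that $\omega=\zeta(p,\cdot)-\zeta(p',\cdot)$. If $\omega(z_k)=0$, one of $p,p'$ is interior to the minimizing geodesic from the other to $z_k$.

(ii) *$p=p'$, and the landmarks are not both inner.* Take $s_m=\rho_0(\bar p_m,\bar p_m')$. If one landmark is inner, then $\lambda_m=o(s_m)$. So in either case $\omega=\pm D_p\zeta(p,\cdot)v$. Differentiating the identity
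$$p=\exp_z\big(-\rho_0(p,z)\,\zeta(p,z)\big)$$
in $p$ shows that $\omega(z_k)=0$ only if $v$ is tangent to the minimizing geodesic from $p$ to $z_k$.

(iii) *Both are inner at $z_l$, and $q\ne q'$.* Take $s_m=\lambda_m$, so that
$$\omega(z)=b(q,z-z_l,0)-b(q',z-z_l,0).$$
If $\omega(z_k)=0$, the two rays in the direction of $z_k-z_l$ end on the same line. Hence one of $q,q'$ lies on the ray from the other.

(iv) *Both are inner at $z_l$, and $q=q'$.* Take $s_m=\lambda_m\rho_G(q_m,q_m')$, so that $\omega(z)=\pm D_qb(q,z-z_l,0)v$. For a fixed direction $\theta_0$ and a fixed large $t_0$, the starting point $q$ is recovered by running the geodesic flow backwards from $(a^\perp+t_0\theta_0,\theta_0)$ for time $t_0-\langle a,\theta_0\rangle$. Differentiating in $q$ shows that $\omega(z_k)=0$ only if $v$ is tangent to the ray.

In each case, $\omega(z_k)=0$ leaves at most two possibilities, independent of $k$, for the initial data of the geodesic or ray. In (i) and (iii), we use here that a proper initial part of a minimizing geodesic is the unique minimizer between its ends. Each possibility accounts for at most one remaining site, since the hidden sites were discarded.

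There are $N(N-1)/2$ pairs and more than $N^2$ remaining sites. So some remaining site has $\omega(z_k)\ne0$ for all pairs. At this site, (2.18) shows that the oscillation of $\nabla f_m-\nabla f_m'$ on the ball of radius $2\lambda_m$, divided by its norm at $z_k$, tends to zero. This gives the second condition in (2.8) for large $m$, contrary to the choice of the sequence. ∎

*Proof of Theorem 2.3.* Start with any Riemannian metric. In normal coordinates, make it Euclidean on a small ball, by a change that is as small as we wish in $C^0$. Call the result $\mathbb X_0$. Apply Lemma 2.6 with $N=2d$, with $\delta$ from (2.4), and with the insert of Lemma 2.3. Fix a small $\lambda$.

Given at most $2d$ landmarks in $\mathbb X_\lambda$, add points to obtain $2d$ distinct ones, and let $k$ be given by Lemma 2.6. Lemma 2.4, applied to $\mathbb X_\lambda^k$ rescaled by $1/\lambda$, shows that they do not resolve $\mathbb X_\lambda$. By Theorem 2.2, the metric dimension of $\mathbb X_\lambda$ is $2d+1$.

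If $d\ge3$, then $\mathbb X_\lambda$ is the original smooth manifold, and its distance differs from $\rho_0$ by $O(\lambda)$. If $d=2$, it is the original surface with handles added. ∎

## 3 Extensions

In applications, some measured distances may be wrong, or all of them may contain a common unknown offset. The preceding arguments give the exact number of landmarks in both situations.

### 3.1 Pre-image problem with corrupted distances

Let $\mathbb X$ be closed, let $s\ge0$ be an integer, and take $N=2d+1+2s$. By Theorem 2.2, for almost every choice of $N$ landmarks, every $2d+1$ of them satisfy (2.1) on $\mathbb X$ with a common constant $c$.

Suppose that measurements $t_1,\dots,t_N$ satisfy $|t_j-\rho(x,p_j)|\le\epsilon$ for all but $s$ indices. Let $\hat x$ be any point with the same property. At least $2d+1$ indices are valid for both points, so
$$\rho(x,\hat x)\le2\epsilon/c.$$

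On the manifolds of Theorem 2.3, no choice of $2d+2s$ landmarks allows such recovery, even when $\epsilon=0$. Indeed, choose $x\ne y$ with equal distances to the first $2d$ landmarks. Report the distances of $x$ at $s$ of the remaining landmarks, and those of $y$ at the other $s$. Both points are consistent with these measurements.

### 3.2 Differences of distances

If a signal leaves $x$ at an unknown time, its arrival times determine only
$$\Phi^\circ(x)=\big(\rho(x,p_j)-\rho(x,p_N)\big)_{j=1}^{N-1}.$$
Such data are studied in [15, 18] with receivers filling an open set.

**Theorem 3.1.** *For almost every choice of $N=2d+2$ landmarks, $\Phi^\circ$ is one-to-one and bi-Lipschitz on compact sets. Every closed manifold of dimension $d\ge3$, and some closed surface when $d=2$, has a smooth metric for which $\Phi^\circ$ is not one-to-one for any choice of $2d+1$ landmarks.*

*Proof.* Suppose that $x\ne y$ and $\Phi^\circ(x)=\Phi^\circ(y)$. Then all the landmarks satisfy $\rho(x,p)-\rho(y,p)=\beta$ for one number $\beta$.

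Consider first $|\beta|<\rho(x,y)$. Wherever both distances are smooth at such a $p$, their gradients differ, since equal gradients would force $|\beta|=\rho(x,y)$. By Lemma 2.2, the condition is thin over the $(2d+1)$-dimensional manifold of these triples $(x,y,\beta)$. If instead $|\beta|=\rho(x,y)$, all the landmarks lie on one geodesic. That condition is thin over $S\mathbb X$, because $d\ge2$. Lemma 2.1 excludes both possibilities for almost every tuple.

If the lower Lipschitz bound fails on a compact set, the argument following (2.2) produces $(x,v)\in S\mathbb X$ and $\beta\in[-1,1]$ such that each landmark $p$ satisfies either $(x,p)\in\mathcal C$ or
$$p\in\{\exp_x(t\eta):t>0,\ |\eta|=1,\ \langle\eta,v\rangle=\beta\}.$$
This condition is thin over $S\mathbb X\times(-1,1)$ when $|\beta|<1$, and over $S\mathbb X$ when $\beta=\pm1$. Lemma 2.1 excludes it as well.

For the second assertion, repeat Section 2.4 with $N=2d+1$. There are now $d+1$ gates of each parity on each segment. For both parities, let the $u_j$ be the vertices of a regular simplex inscribed in the unit sphere. Introduce a further unknown $\beta\in\mathbb R$, and in (2.5) replace $\langle x,u_j\rangle$ by $\langle x,u_j\rangle-\beta$ for odd $j$.

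The resulting linear map $L(x,y,\beta)$ is invertible. Indeed, on its kernel, summing over even $j$ gives $y=0$, and then summing over odd $j$ gives $\beta=0$ and $x=0$. Define $Q$ and $r$ from this map.

Lemma 2.3 and Steps 1–3 of Lemma 2.4 are unchanged. In Step 4, add $\beta$ to $D_{ij}$ for odd $j$, which does not affect (2.15). We obtain $x\ne y$ and $\beta$ such that
$$\rho(p_i,x)+\beta=\rho(p_i,y),\qquad i=1,\dots,2d+1.$$
Since Lemma 2.6 holds for every $N$, the proof concludes as for Theorem 2.3. ∎
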